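\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\setcitestyle{square}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\conv}{conv}
\def\bE{\mathbb{E}}
\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cV{\mathcal{V}}
\def\NN{\mathcal{NN}}
\def\Bb{{\boldsymbol{b}}}
\def\Be{{\boldsymbol{e}}}
\def\Bn{{\boldsymbol{n}}}
\def\Bs{{\boldsymbol{s}}}
\def\Bt{{\boldsymbol{t}}}
\def\Bv{{\boldsymbol{v}}}
\def\Bx{{\boldsymbol{x}}}
\def\By{{\boldsymbol{y}}}
\def\Bd{{\boldsymbol{\delta}}}
\def\Bxi{{\boldsymbol{\xi}}}

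\begin{document}
\title{A short proof of the approximation bounds\\ for norm constrained neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiao, Wang and Yang bounded from above and below the error of approximating H\"older functions by ReLU networks whose weights obey a norm constraint. We give a short, self-contained proof of both bounds. The upper bound comes from one explicit network with two hidden layers, in which a telescoping sum joins the local Taylor polynomials without multiplying them by cutoff functions. The lower bound comes from a direct shattering argument that needs no packing numbers. The proof also weakens the original conditions on the depth and the width.
\end{abstract}

\section{Introduction}

Approximation rates of neural networks are usually expressed through the number of neurons or weights \citep{pinkus1999,yarotsky2017,petersen2018}. The sample complexity of a network, on the other hand, can be bounded through the size of its weights, however many there are \citep{bartlett1998,neyshabur2015,golowich2020}. To use such bounds for over-parameterized models, one needs approximation rates that are also expressed through the size of the weights.

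\citet[Theorem 3.2]{jiao2023} obtained rates of this kind. Let $\cE$ be the worst uniform error on $[0,1]^d$ when the unit H\"older ball of smoothness $\alpha=r+\beta$, with $r$ an integer and $\beta\in(0,1]$, is approximated by ReLU networks of width $W$, depth $L$ and norm at most $K\ge 1$. They showed that
\begin{equation}\label{JWY upper}
\cE\lesssim K^{-\alpha/(d+1)} \qquad \text{if } W\ge cK^{(2d+\alpha)/(2d+2)} \text{ and } L\ge 2\lceil\log_2(d+r)\rceil+2,
\end{equation}
and that
\begin{equation}\label{JWY lower}
\cE\gtrsim (K\sqrt L)^{-2\alpha/(d-2\alpha)} \qquad \text{if } d>2\alpha \text{ and } W\ge 2.
\end{equation}
Their proof of (\ref{JWY upper}) builds a network for the square, then one for the product, then a binary tree of products. The tree multiplies Taylor polynomials by a partition of unity, and rules for rescaling, composing and adding networks keep track of the norm. Their proof of (\ref{JWY lower}) compares packing numbers. It uses a well separated family of sign vectors, upper and lower bounds on the Rademacher complexity, and the Sudakov minoration for Rademacher processes. They give a second argument, by optimal transport, for $\alpha=1$.

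\citet{maiale2025} follow both schemes for other activations, and \citet{li2026} follow the first one for Sobolev norms. Better upper bounds in $K$ have been found with heavier tools. \citet{yang2025} combine spherical harmonics with a theorem of \citet{siegel2025}. Their result for shallow networks implies (\ref{JWY upper}) when $\alpha<(d+3)/2$, but does not give its width when $d\ge2$ and $\alpha$ is large. For $d\ge 2$, \citet{maiale2026} improves the rate again with two hidden layers, by Fourier decomposition and random sampling. At equal accuracy, the widths stated there exceed the one in (\ref{JWY upper}).

In this paper, we prove (\ref{JWY upper}) and (\ref{JWY lower}) in full, using nothing beyond calculus. The main new step is the identity in Lemma \ref{telescoping}. A partition of unity $\{\psi_\Bn\}$ serves to split a number $y$ into pieces $y\psi_\Bn(\Bx)$ that are local in $\Bx$ and Lipschitz in $y$. The pieces do not have to be products, and we replace them by pieces that a ReLU network computes exactly. The approximant is then a single formula, from which its width and norm can be read off. It has two hidden layers for all $d$ and $\alpha$, and the number $2d+\alpha$ in the condition on the width drops to $\max\{2d,\alpha\}$.

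For the lower bound, we shorten the route between known ideas. As in the VC-dimension argument of \citet{yarotsky2017}, a class that approximates all signed sums of bumps must shatter a grid, and it does so with a margin. The exponential moment method of \citet{golowich2020} limits such shattering directly. We prove the contraction inequality behind that method as well, since for the ReLU it takes only a few lines.

Section \ref{sec: NN} defines the networks and bounds the number of points they can shatter. Section \ref{sec: approximation} states and proves the approximation bounds. Section \ref{sec: conclusion} mentions two remaining questions.

\subsection{Notation}

We write $\bN=\{1,2,\dots\}$ and $\bN_0=\bN\cup\{0\}$. The maximum and minimum of $a$ and $b$ are $a\lor b$ and $a\land b$, and $\conv$ is the convex hull. The ReLU $\sigma(t)=t\lor0$ acts on vectors coordinate by coordinate. For $\Bs\in\bN_0^d$, the symbols $\Bx^\Bs$ and $\partial^\Bs$ have their usual multi-index meaning. By $X\lesssim Y$ or $Y\gtrsim X$ we mean $X\le CY$, and $X\asymp Y$ means that both $X\lesssim Y$ and $Y\lesssim X$. All constants depend only on $d$ and $\alpha$.

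\section{Norm constrained neural networks}\label{sec: NN}

We use the setting of \citet{jiao2023}. A network of depth $L\in\bN$ computes $\phi:\bR^d\to\bR$ by
\[
\phi_0(\Bx)=\Bx,\qquad \phi_{\ell+1}=\sigma(A_\ell\phi_\ell+\Bb_\ell)\quad(0\le \ell<L),\qquad \phi=A_L\phi_L.
\]
Its width is the largest dimension of the hidden layers $\phi_1,\dots,\phi_L$, and its norm is
\[
\kappa:=\|A_L\|\prod_{\ell=0}^{L-1}\big(\|(A_\ell,\Bb_\ell)\|\lor1\big),
\]
where $\|A\|$ is the largest $1$-norm of a row of $A$. The class $\NN(W,L,K)$ consists of the functions computed with width $W$, depth $L$ and $\kappa\le K$. It increases with $W$, $L$ and $K$, because adding zero neurons, or an identity layer after the last hidden layer, changes neither $\phi$ nor $\kappa$.

The two lemmas of this section are needed only for the lower bound. For a nonempty bounded set $S\subseteq\bR^m$, let
\[
Z(S):=\bE\sup_{\Bt\in S}e^{\Bxi\cdot\Bt},\qquad \Bxi \text{ uniform on }\{-1,1\}^m.
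\]
Clearly $Z(\conv S)=Z(-S)=Z(S)$ and $Z(S\cup S')\le Z(S)+Z(S')$. The first lemma is a special case of the contraction principle \citep[proof of Theorem 4.12]{ledoux1991}.

\begin{lemma}\label{contraction}
$Z(\sigma(S))\le Z(S)$.
\end{lemma}
\begin{proof}
It suffices to show that applying $\sigma$ to one coordinate, say the first, does not increase $Z$. Fix $\xi_2,\dots,\xi_m$ and put $w=\exp(\sum_{i\ge2}\xi_it_i)$. Let $a,b,c$ be the suprema over $\Bt\in S$ of $we^{t_1}$, $we^{-t_1}$ and $w$. Since $2\le e^{t_1}+e^{-t_1}$, we have $2c\le a+b$. Hence
\[
\sup_{\Bt\in S}we^{\sigma(t_1)}+\sup_{\Bt\in S}we^{-\sigma(t_1)}\le (a\lor c)+(b\land c)\le (a+b)\lor 2c=a+b.
\]
Divide by $2$ and average over $\xi_2,\dots,\xi_m$.
\end{proof}

In the next proof, the estimate of one layer at a time under the exponential is due to \citet{golowich2020}. The description of networks by iterated convex hulls is standard, see \citep{e2020,nakhleh2026}.

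\begin{lemma}[Shattering]\label{shattering}
Let $\Bx_1,\dots,\Bx_m\in[0,1]^d$ and $\gamma,K>0$. Suppose that for every $\Bxi\in\{-1,1\}^m$, some $\phi\in\NN(W,L,K)$ satisfies $\xi_i\phi(\Bx_i)\ge\gamma$ for all $i$. Then
\[
m\gamma^2\le 2K^2L\log(4d+4).
\]
\end{lemma}
\begin{proof}
Starting from the constant and coordinate functions, define
\[
\cV_0:=\conv\{\pm1,\pm x_1,\dots,\pm x_d\},\qquad \cV_{\ell+1}:=\conv\{\pm\sigma\circ g: g\in\cV_\ell\}.
\]
These sets are convex and symmetric, and they contain $1$. Given a network, let $\kappa_\ell:=\prod_{j<\ell}(\|(A_j,\Bb_j)\|\lor1)\ge1$. If the coordinates of $\phi_\ell$ lie in $\kappa_\ell\cV_\ell$, then those of $A_\ell\phi_\ell+\Bb_\ell$ lie in $\kappa_{\ell+1}\cV_\ell$, so those of $\phi_{\ell+1}$ lie in $\kappa_{\ell+1}\cV_{\ell+1}$. By induction $\phi\in\|A_L\|\kappa_L\cV_L$, and therefore $\NN(W,L,K)\subseteq K\cV_L$.

Let $\lambda:=\gamma/K$ and $S_\ell:=\{\lambda(g(\Bx_1),\dots,g(\Bx_m)): g\in\cV_\ell\}$. The hypothesis gives $Z(S_L)\ge e^{m\lambda^2}$, and Lemma \ref{contraction} gives $Z(S_{\ell+1})\le 2Z(\sigma(S_\ell))\le 2Z(S_\ell)$. As $S_0$ is the convex hull of $2d+2$ points of $[-\lambda,\lambda]^m$,
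\[
e^{m\lambda^2}\le 2^LZ(S_0)\le 2^L(2d+2)(\cosh\lambda)^m\le(4d+4)^Le^{m\lambda^2/2}.
\]
Now take logarithms.
\end{proof}

\section{Approximation of H\"older functions}\label{sec: approximation}

\begin{definition}[H\"older ball]
Write $\alpha=r+\beta$ with $r\in\bN_0$ and $\beta\in(0,1]$. The ball $\cH^\alpha$ consists of the functions $f\in C^r(\bR^d)$ such that, for all $\Bx,\By\in\bR^d$,
\[
|\partial^\Bs f(\Bx)|\le1\quad(\|\Bs\|_1\le r),\qquad |\partial^\Bs f(\Bx)-\partial^\Bs f(\By)|\le\|\Bx-\By\|_\infty^\beta\quad(\|\Bs\|_1=r).
\]
\end{definition}

The error is measured on the unit cube:
\[
\cE(\cH^\alpha,\NN(W,L,K)):=\sup_{f\in\cH^\alpha}\ \inf_{\phi\in\NN(W,L,K)}\|f-\phi\|_{C([0,1]^d)}.
\]

\begin{theorem}\label{main}
Let $d,W,L\in\bN$, $\alpha>0$ and $K\ge1$.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item There is a constant $c=c(d,\alpha)>0$ such that, if $W\ge cK^{\max\{2d,\alpha\}/(2d+2)}$ and $L\ge2$, then
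\[
\cE(\cH^\alpha,\NN(W,L,K))\lesssim K^{-\alpha/(d+1)}.
\]
\item Whenever $d>2\alpha$,
\[
\cE(\cH^\alpha,\NN(W,L,K))\gtrsim(K\sqrt L)^{-2\alpha/(d-2\alpha)}.
\]
\end{enumerate}
\end{theorem}

The hypotheses are weaker than those of (\ref{JWY upper}) and (\ref{JWY lower}), so this contains Theorem 3.2 of \citet{jiao2023}.

\subsection{Upper bound}

Like \citet{yarotsky2017} and \citet{jiao2023}, we use Taylor polynomials at the points $\Bn/N$, where $N\in\bN$ and $\Bn\in\Lambda:=\{0,\dots,N\}^d$. To join them, we take $M>0$ and define
\begin{equation}\label{pieces}
B_\Bn(\Bx,y):=\sum_{\Bd\in\{0,1\}^d}(-1)^{\|\Bd\|_1}\,\sigma\Big(y-M\sum_{i=1}^d\sigma(Nx_i-n_i+\delta_i)\Big).
\end{equation}
This function is $2^d$-Lipschitz in $y$. Nested ReLUs of a similar form serve as localized bumps in \citet{shaham2018}. Here the height $y$ is a variable, and the alternating sum makes the pieces add up exactly.

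\begin{lemma}[Telescoping]\label{telescoping}
For $\Bx\in[0,1]^d$ and $y\le M$,
\[
B_\Bn(\Bx,y)=0\ \text{ if }\ \|N\Bx-\Bn\|_\infty\ge1,\qquad\text{and}\qquad \sum_{\Bn\in\Lambda}B_\Bn(\Bx,y)=\sigma(y).
\]
\end{lemma}
\begin{proof}
For $\Bn\in\bZ^d$, let $u(\Bn):=\sigma(y-M\sum_i\sigma(Nx_i-n_i))$. Then $B_\Bn(\Bx,y)=\Delta_1\cdots\Delta_du(\Bn)$, where $\Delta_iu(\Bn):=u(\Bn)-u(\Bn-\Be_i)$ is the backward difference in the $i$-th coordinate. On the half-space $n_i\le Nx_i-1$, the function $u$ vanishes, since $y\le M$. On the half-space $n_i\ge Nx_i$, it does not depend on $n_i$. So $\Delta_iu(\Bn)=0$ whenever $|Nx_i-n_i|\ge1$, whatever the other coordinates are. The differences commute, and the first claim follows.

Summing over $\Lambda$ telescopes in each coordinate and leaves an alternating sum of the values of $u$ on $\{-1,N\}^d$. A point with some $n_i=-1$ lies in a half-space where $u$ vanishes. Only $u(N,\dots,N)=\sigma(y)$ remains.
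\end{proof}

Monomials need just one hidden layer, because they are combinations of powers of linear forms. This device is classical \citep{pinkus1999,lin2017}.

\begin{lemma}\label{monomial}
Let $k\in\bN$ and $1\le\|\Bs\|_1\le r$. There is a function $q_\Bs$ with $|\Bx^\Bs-q_\Bs(\Bx)|\lesssim k^{-2}$ on $[0,1]^d$ that is a linear combination of at most $2^rk$ neurons $\sigma(\Bv\cdot\Bx-b)$, where $\|\Bv\|_1,|b|\le1$ and the vector of coefficients has $1$-norm $\lesssim1$.
\end{lemma}
\begin{proof}
Write $\Bx^\Bs=z_1\cdots z_j$, where $j=\|\Bs\|_1$ and each $z_l$ is a coordinate of $\Bx$. We have the polarization identity
\[
z_1\cdots z_j=\frac{j^j}{j!}\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\,t_I^{\,j},\qquad t_I:=\frac1j\sum_{l\in I}z_l\in[0,1],
\]
since, when the powers are expanded, the terms that omit some $z_l$ cancel in pairs. The piecewise linear interpolant of $t^j$ at $0,1/k,\dots,1$ has error at most $j^2/(8k^2)$ on $[0,1]$. It vanishes at $0$, and its slopes are nondecreasing and lie in $[0,j]$. So it equals $\sum_{i=0}^{k-1}a_i\sigma(t-i/k)$ with $a_i\ge0$ and $\sum_ia_i\le j$. Substitute it for each power in the identity.
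\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (Upper bound)]
Let $f\in\cH^\alpha$ and $g:=f+1$, so that $0\le g\le2$. Take $N\in\bN$ and $k:=\lceil N^{\alpha/2}\rceil$. Expand the Taylor polynomial of degree $r$ of $g$ at $\Bn/N$ as $\sum_{\|\Bs\|_1\le r}c_{\Bn,\Bs}\Bx^\Bs$, where $|c_{\Bn,\Bs}|\lesssim1$, and put
\[
g_\Bn:=c_{\Bn,\boldsymbol{0}}+\sum_{1\le\|\Bs\|_1\le r}c_{\Bn,\Bs}\,q_\Bs,\qquad \Bn\in\Lambda.
\]
By Taylor's theorem and Lemma \ref{monomial},
\begin{equation}\label{local error}
|g(\Bx)-g_\Bn(\Bx)|\lesssim\|\Bx-\Bn/N\|_\infty^\alpha+N^{-\alpha},\qquad \Bx\in[0,1]^d.
\end{equation}
In particular, a constant $M=M(d,\alpha)$ bounds $g$ and all the $g_\Bn$ on the cube. With this $M$ in (\ref{pieces}), our network is
\begin{equation}\label{network}
\phi(\Bx):=-1+\sum_{\Bn\in\Lambda}B_\Bn(\Bx,g_\Bn(\Bx)).
\end{equation}

\textbf{Step 1}: The error. For $\Bx\in[0,1]^d$, Lemma \ref{telescoping} gives $f(\Bx)=-1+\sum_\Bn B_\Bn(\Bx,g(\Bx))$. In this sum and in (\ref{network}), only the indices with $\|N\Bx-\Bn\|_\infty<1$ contribute, and there are at most $2^d$ of them. By the Lipschitz property of $B_\Bn$ and (\ref{local error}),
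\[
|f(\Bx)-\phi(\Bx)|\le2^d\sum_{\Bn:\,\|N\Bx-\Bn\|_\infty<1}|g(\Bx)-g_\Bn(\Bx)|\lesssim N^{-\alpha}.
\]

\textbf{Step 2}: The size. The first hidden layer consists of the neurons of the $q_\Bs$, which all $\Bn$ share, and the neurons $\sigma(x_i-j/N)$ with $1\le i\le d$ and $-1\le j\le N$. It has $\lesssim k+N$ neurons, and $\|(A_0,\Bb_0)\|\le2$. The second consists of the constant $\sigma(1)$ and the $2^d(N+1)^d$ neurons
\[
\sigma\Big(g_\Bn(\Bx)-MN\sum_{i=1}^d\sigma\Big(x_i-\frac{n_i-\delta_i}{N}\Big)\Big),\qquad \Bn\in\Lambda,\ \Bd\in\{0,1\}^d.
\]
The bias and coefficients of $g_\Bn$ have $1$-norm $\lesssim1$, so $\|(A_1,\Bb_1)\|\lesssim N$. The output weights are $\pm1$, so $\|A_2\|\lesssim N^d$. Thus $\phi$ has depth $2$, width $\lesssim N^{\max\{d,\alpha/2\}}$ and norm $\kappa\le CN^{d+1}$ for a constant $C$.

\textbf{Step 3}: The choice of $N$. If $K\ge C$, take $N=\lfloor(K/C)^{1/(d+1)}\rfloor\asymp K^{1/(d+1)}$. Then $\phi\in\NN(W,L,K)$ when $c$ is large enough, and its error is $\lesssim K^{-\alpha/(d+1)}$. If $K<C$, the zero network has error at most $1\lesssim K^{-\alpha/(d+1)}$.
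\end{proof}

\begin{remark}
Computing the monomials once for all grid points is an idea used by \citet{petersen2018}. In (\ref{network}) they are the only objects that the network has to approximate, which is why the width is of order $N^d+k$, against $N^dk$ in \citet{jiao2023}. For $\alpha\le1$, Lemma \ref{monomial} is not needed at all: $g_\Bn$ is the constant $f(\Bn/N)+1$, and $M=2$.
\end{remark}

\subsection{Lower bound}

H\"older functions can take arbitrary signs on a grid of mesh $1/N$, with values of order $N^{-\alpha}$. Lemma \ref{shattering} shows that networks cannot do so when $N$ is large.

\begin{proof}[Proof of Theorem \ref{main} (Lower bound)]
Fix a smooth function $\psi$ supported in $(-1/2,1/2)^d$, with $a:=\psi(\boldsymbol{0})>0$ and $|\partial^\Bs\psi|\le1/(2d)$ for $\|\Bs\|_1\le r+1$. For $N\in\bN$ and signs $\xi_\Bn\in\{-1,1\}$, let
\[
f_\Bxi(\Bx):=N^{-\alpha}\sum_{\Bn\in\{1,\dots,N\}^d}\xi_\Bn\,\psi(N\Bx-\Bn).
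\]
The terms have disjoint supports, so $f_\Bxi(\Bn/N)=aN^{-\alpha}\xi_\Bn$ and $|\partial^\Bs f_\Bxi|\le N^{\|\Bs\|_1-\alpha}/(2d)$ for $\|\Bs\|_1\le r+1$. For $\|\Bs\|_1=r$, it follows that
\[
|\partial^\Bs f_\Bxi(\Bx)-\partial^\Bs f_\Bxi(\By)|\le N^{-\beta}\big(1\land N\|\Bx-\By\|_\infty\big)\le\|\Bx-\By\|_\infty^\beta.
\]
Hence $f_\Bxi\in\cH^\alpha$.

Suppose that $\cE(\cH^\alpha,\NN(W,L,K))<\gamma:=aN^{-\alpha}/2$. Then each $f_\Bxi$ is within $\gamma$ of some $\phi\in\NN(W,L,K)$ on the cube, and $\xi_\Bn\phi(\Bn/N)\ge\gamma$ at all $N^d$ grid points. By Lemma \ref{shattering},
\[
N^{d-2\alpha}\le 8a^{-2}\log(4d+4)\,K^2L.
\]
Let $N$ be the least positive integer that violates this inequality. Since $d>2\alpha$ and $K^2L\ge1$, it exists and $N\asymp(K^2L)^{1/(d-2\alpha)}$. For this $N$ the supposition is false, so
\[
\cE(\cH^\alpha,\NN(W,L,K))\ge aN^{-\alpha}/2\gtrsim(K\sqrt L)^{-2\alpha/(d-2\alpha)}.\qedhere
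\]
\end{proof}

\section{Conclusions and open questions}\label{sec: conclusion}

We have derived the approximation bounds of \citet{jiao2023} from a telescoping identity and an exponential moment estimate. Two hidden layers suffice for the upper bound, whatever the dimension and the smoothness. We close with two questions that the proof does not answer.
\begin{itemize}[parsep=0pt]
\item The exponents of $K$ in Theorem \ref{main} are the original ones, and the upper one is not optimal \citep{yang2025,maiale2026}. Is there an equally elementary construction that attains the better rates of those papers?
\item The depth enters the lower bound only through the factor $2$ lost at each layer in Lemma \ref{shattering}. \citet{nakhleh2026} show that, for $d=1$, depth enlarges the norm constrained classes by at most a constant factor. Can $\sqrt L$ be removed from the lower bound in every dimension?
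\end{itemize}

\end{document}
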